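# On exact convergence rates of suprema in the presence of irregular trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of convergence to the double exponential law for the maximum over $[0,T]^d$ of a Gaussian field with a continuous trend. The field has unit variance, a uniform modulus of continuity in the mean, and polynomially decaying correlations. The typical maximum is assumed to exceed the trend by a multiple of $\sqrt{\log T}$. No stationarity, differentiability or local expansion of the covariance is needed. The rate is governed by the variance $V_T$ of the trend at the point of maximum. It is $O(1/\log T)$ if and only if $V_T$ is bounded, and $o(1/\log T)$ if and only if $V_T\to1$ and a fourth moment condition holds. For trends $\lambda_TG(t/T)$ with $\max G-G(x)=O(|x-x^0|^\beta)$, the rate is exactly logarithmic if $\lambda_T\le\exp(\theta\sqrt{\log T})$ with $\theta<\beta\sqrt{8/d}$, and this threshold is sharp. For kernel estimates of a positive density with Hölder derivatives, we obtain the exact constant at every weakly optimal bandwidth, whatever the shape of the leading bias term.

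*Mathematics Subject Classification.* Primary 60G70; secondary 60G15, 62G07, 62G20.

*Key words and phrases.* Kernel estimation, Gaussian fields, trend, Gumbel law, Ehrhard inequality, Steiner formula.

## 1 Introduction and Main Results

Let $y_1,y_2,\dots$ be a sample from a density $f$ on $\mathbb R^d$, and let $I^d=[0,1]^d$. The kernel estimate and its normalized deviation field are
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-y_i}{h_n}\Big),\qquad \zeta_n(x)=\sqrt{nh_n^d}\,\frac{f_n(x)-f(x)}{\sigma\sqrt{f(x)}},\quad x\in I^d,$$
where $\sigma^2=\int K^2$. We use the following conditions.

**D:** $f$ is positive and Hölder continuous on a neighbourhood of $I^d$.

**K:** $K$ has compact support and integral one. It is either Hölder continuous or a product of right-continuous univariate functions of bounded variation.

**R:** $n^{-1/d+c}\le h_n\le n^{-c}$ for some $c>0$.

When $h_n$ balances bias and random error, $\zeta_n$ behaves like a Gaussian field on a cube of side $T=1/h_n$ with a non-negligible trend. Put $\Lambda(z)=\exp(-e^{-z})$. For a random variable $M$ and a set $J\subset\mathbb R$, the best possible error of the double exponential approximation is
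$$\Delta(M,J)=\inf_{a>0,\ b}\ \sup_{z\in J}\big|\mathbf P(a(M-b)\le z)-\Lambda(z)\big|.$$
Throughout, $J$ is fixed and contains at least three points.

For vanishing trends, the logarithmic rate goes back to Konakov and Piterbarg (1982, 1984). Hall (1991) showed that it cannot be improved even on three points. For twice differentiable stationary processes without trend, Piterbarg found the second term of the expansion; see Piterbarg and Scherbakova (2020, Theorem 1). Other approximations, with power rates, are given by Kratz and Rootzén (1997) and Konakov, Panov and Piterbarg (2020).

The closest work is Konakov (1994). It treats smooth stationary isotropic fields with finite range of dependence, and trends close in $C^2$ to $\lambda_TG(t/T)$ with $\lambda_T=T^{o(1)}$. Write $G_0=\max G$. The lower bound $c/\log T$ is proved there when $G_0-G$ is *Laplace regular*, that is,
$$\int_{I^d}e^{-s(G_0-G(x))}dx\sim Cs^{r}\quad(s\to\infty)\qquad\text{for some } C>0,\ r\le0 .$$
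The upper bound $C/\log T$ is proved under a second order version of this property and for $\lambda_T\asymp\sqrt{\log T}$. Corresponding bounds are given for $\zeta_n$.

We replace these sufficient conditions by necessary and sufficient ones, in a much wider model, and we identify the constant. Let
$$X_T(t)=\xi_T(t)+\mu_T(t),\qquad t\in[0,T]^d,$$
where $\mu_T$ is a continuous function and $\xi_T$ is a centered Gaussian field with unit variance and continuous paths. The parameter $T$ may tend to infinity along any sequence. Put $M_T=\max X_T$ and $m_T=\max\mu_T$, and define $b_T$ by $\mathbf P(M_T\le b_T)=e^{-1}$. We assume:

**C:** $\omega(\delta):=\sup_{T,t}\mathbf E\max_{|s-t|\le\delta}|\xi_T(s)-\xi_T(t)|\to0$ as $\delta\to0$.

**W:** $|\mathbf E\xi_T(s)\xi_T(t)|\le C|s-t|^{-\gamma}$ for some $\gamma>0$, uniformly in $T$.

**L:** $b_T-m_T\ge c_0\sqrt{\log T}$ for some $c_0>0$.

Every stationary field with continuous paths satisfies **C**. Condition **L** prevents a narrow peak of the trend from carrying the maximum.

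Let $\tau_T$ be a measurably chosen point of maximum of $X_T$, and put
$$H_T=\mu_T(\tau_T),\qquad Y_T=H_T-\mathbf EH_T,\qquad V_T=\mathbf EY_T^2 .$$
For a function $\Psi$ let
$$\|\Psi\|_J=\inf_{\alpha_0,\alpha_1}\sup_{z\in J}\Lambda'(z)\,|\Psi(z)+\alpha_1z+\alpha_0|,\qquad c(J)=\|z^2\|_J>0 .$$
For three points, taking the second divided difference gives
$$\frac1{c(J)}=\sum_i\Big(\Lambda'(z_i)\prod_{j\ne i}|z_i-z_j|\Big)^{-1}.$$

**Theorem 1.** *Let **C**, **W** and **L** hold.*

*(a) There are $c,C>0$ such that, for large $T$,*
$$cV_T-C\le(\log T)\,\Delta(M_T,J)\le C(1+V_T).$$
*Thus $\Delta(M_T,J)=O(1/\log T)$ if and only if $V_T$ is bounded.*

*(b) If $V_T$ is bounded, there is $a_T=b_T-\mathbf EH_T+o(1)\asymp\sqrt{\log T}$ such that, uniformly in $z\in\mathbb R$,*
$$\mathbf P\big(a_T(M_T-b_T)\le z\big)=\Lambda(z)+\frac{\Lambda'(z)\Psi_T(z)}{a_T^2}+o\Big(\frac1{\log T}\Big),\tag{1}$$
*where*
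$$\Psi_T(z)=\frac{z^2}2-a_T^2\,\mathbf E\,\frac{e^{zY_T/a_T}-1-zY_T/a_T}{\Gamma(2-Y_T/a_T)} .$$
*Moreover, $\Delta(M_T,J)=a_T^{-2}\|\Psi_T\|_J+o(1/\log T)$.*

*(c) If $J$ has at least five points, then $\Delta(M_T,J)=o(1/\log T)$ if and only if $V_T\to1$ and $\mathbf EY_T^4=o(\log T)$.*

The variance $V_T$ can be bounded in terms of the trend alone. Divide $[0,T]^d$ into $\lceil T\rceil^d$ equal closed cubes. Let $N_T(y)$ be the number of them on which $\max\mu_T\ge m_T-y$.

**N:** There are $d_0>0$ and $\kappa\ge0$ such that, for every $\delta>0$, we have $\log N_T(\delta)\sim d_0\log T$ and, for large $T$ and all $y\ge0$,
$$N_T(y)\le N_T(\delta)\exp\big\{(\kappa+\delta+\delta y)\sqrt{2d_0\log T}\big\}.$$

**Theorem 2.** *Let **C**, **W** and **N** hold. Then **L** holds, $\limsup V_T\le\kappa^2/4$, and*
$$(\log T)\,\Delta(M_T,J)=\frac{c(J)}{4d_0}\,|1-V_T|+o(1).$$

**Corollary.** *Let **C** and **W** hold. Suppose that $\max_t|\mu_T(t)-\lambda_TG(t/T)|\to0$, where $G$ is continuous on $I^d$ and $\lambda_T>0$. Put $\theta=\limsup\log^+\lambda_T/\sqrt{\log T}$.*

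*(i) Suppose that $G_0-G(x)\le C|x-x^0|^\beta$ for some $x^0\in I^d$ and $\beta>0$. If $\theta<\theta_*:=\beta\sqrt{8/d}$, then $\Delta(M_T,J)\asymp1/\log T$. If $\theta=0$, then*
$$(\log T)\,\Delta(M_T,J)\to\frac{c(J)}{4d}.\tag{2}$$

*(ii) If $G$ is Hölder continuous, $G_0-G$ is Laplace regular and $\log^+\lambda_T=o(\log T)$, then (2) holds.*

Part (ii) shows that the hypothesis of Konakov's lower bound already gives the upper bound and the constant. Part (i) shows that for $\lambda_T\asymp\sqrt{\log T}$ no Laplace regularity is needed.

The threshold $\theta_*$ is exact. As usual, $\mathcal J(p+\alpha)$, with $p\ge0$ an integer and $0<\alpha\le1$, denotes the functions whose derivatives of order $p$ are $\alpha$-Hölder.

**Theorem 3.** *For every $\beta>0$ there is $G\in\mathcal J(\beta)$ with $G_0-G(x)\le C|x-x^0|^\beta$ and the following property. Let $\xi$ be any centered stationary Gaussian field with unit variance and continuous paths that satisfies **W**. Let $\theta>0$ and $\mu_T(t)=e^{\theta\sqrt{\log T}}G(t/T)$. Then, as $T\to\infty$ through the reals, the limit points of $(\log T)\Delta(M_T,J)$ are exactly*
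$$\frac{c(J)}{4d}|1-v|,\qquad 0\le v\le(\theta/\theta_*)^2 .$$
*In particular, $\liminf(\log T)\Delta(M_T,\mathbb R)=0$ when $\theta\ge\theta_*$.*

**Remark.** Theorems 1 and 2 and the Corollary also hold for $\max|X_T|$. One works on $[0,T]^d\times\{\pm1\}$ with the field $\pm\xi_T$ and the trend $\pm\mu_T$. In **L**, **N** and the conditions on the shape of $G$, one then reads $|\mu_T|$ and $|G|$.

We return to density estimates. The associated Gaussian model is
$$T=1/h_n,\qquad\xi_T(t)=\sigma^{-1}\int K(t-y)\,W(dy),\qquad\mu_T(t)=\mathbf E\zeta_n(t/T),$$
where $W$ is white noise.

**Theorem 4.** *Let **D**, **K** and **R** hold.*

*(a) If the associated model satisfies **L**, then*
$$\sup_x|\mathbf P(\sup\zeta_n\le x)-\mathbf P(M_T\le x)|=O(\log^{-5/2}n).$$
*Hence Theorems 1 and 2 apply to $\sup\zeta_n$, with $a_T,b_T,V_T,\Psi_T$ taken from that model.*

*(b) Let $f\in\mathcal J(p+\alpha)$ near $I^d$, with $p\ge1$, and let the moments of $K$ of orders $1,\dots,p-1$ vanish. If $\log^+(nh_n^{2p+d})=o(\sqrt{\log n})$, then*
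$$\log(1/h_n)\,\Delta(\sup\zeta_n,J)\to\frac{c(J)}{4d}.$$

*Both parts also hold for $\sup|\zeta_n|$.*

If the leading bias term is not identically zero, the *weakly optimal* bandwidths of Konakov (1994) are those with $nh_n^{2p+d}\asymp\log n$. For every one of them, (b) gives
$$(\log n)\,\Delta(\sup\zeta_n,J)\to\frac{(2p+d)\,c(J)}{4d}.$$
The constants $a_T,b_T$ are defined through the law of the field, and we do not claim closed formulas for them.

The main step is Lemma 1. It shows that the logarithm of a local excursion probability has second derivative close to $-1$, even when the probability itself has no known asymptotics. One side comes from the inequality of Ehrhard (1983); see Bobkov (2008) for its role in the study of Gaussian suprema. The other comes from the classical Steiner decomposition of the exterior of a polyhedron, whose Gaussian forms appear in Taylor (2006) and McCoy and Tropp (2014). The tail bound in Lemma 2 is in the spirit of Talagrand (1988), and Lemma 3 is a variant of the comparison method in Piterbarg (1996).

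## 2 Auxiliary lemmas

We write $\bar\Phi=1-\Phi$ for the normal tail and $\eta=\Phi'/\bar\Phi$ for its hazard rate. For $x\ge1$ and $s\ge0$,
$$x<\eta(x)<x+\tfrac1x,\qquad 1-\tfrac C{x^2}\le\eta'(x)=\eta(x)(\eta(x)-x)<1,\qquad\bar\Phi(x+s)\le\bar\Phi(x)e^{-xs-s^2/2}.$$
Let $Z$ be a standard Gaussian vector. Ehrhard's inequality says that $A\mapsto\Phi^{-1}(\mathbf P(Z\in A))$ is concave under Minkowski combinations of convex sets. The isoperimetric inequality says that $\mathbf P(Z\notin A)\le\bar\Phi(x)$ implies $\mathbf P(\operatorname{dist}(Z,A)>\rho)\le\bar\Phi(x+\rho)$. We also use the standard inequalities of Borell, Sudakov and Dudley; see Ledoux and Talagrand (1991).

**Lemma 1.** *There are absolute constants $u_0,C$ with the following property. Let $\xi$ be a continuous centered Gaussian field with unit variance on a compact metric space, and let $\mu$ be continuous with $\max\mu=0$. Suppose that $u\ge u_0$, $u^{-1/2}\le\varepsilon\le1$, and*
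$$\mathbf P(\max\xi>x)\le\bar\Phi(x-\varepsilon)\qquad\text{for }x\ge u/2 .$$
*Then $Q(x)=\mathbf P(\max(\xi+\mu)>x)$ is $C^1$ on $(u,\infty)$, and $q=-Q'/Q$ satisfies*
$$|q(x)-x|\le C\varepsilon,\qquad|q(y)-q(x)-(y-x)|\le C\varepsilon^2|y-x|,\qquad x,y>u.$$

**Proof.** The second estimate says that $\log Q+(1\pm C\varepsilon^2)x^2/2$ are convex and concave, respectively. These properties and the first estimate survive pointwise limits. So we may assume that the index set is finite and contains a zero of $\mu$.

Write $\xi_j=\langle Z,v_j\rangle$ with distinct unit vectors $v_j$; among coinciding vectors we keep the one with the largest $\mu_j$. Then $Q(x)=\mathbf P(Z\notin\mathcal K_x)$, where
$$\mathcal K_x=\{w:\langle w,v_j\rangle\le x-\mu_j\text{ for all }j\}.$$
This polyhedron contains the ball of radius $x$ about the origin. For $x>0$ the function $Q$ is $C^1$, and $-Q'(x)$ is the integral of the Gaussian density over the facets of $\mathcal K_x$.

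*Step one.* The function $g=\bar\Phi^{-1}(Q)$ is concave by Ehrhard's inequality, and $x-\varepsilon\le g(x)\le x$ for $x\ge u/2$. Hence $1\le g'(x)\le1+2\varepsilon/x$ for $x>u$. Since $q=\eta(g)g'$ and $\varepsilon\ge1/x$, the first estimate follows. For $y>x$ we also get
$$q(y)-q(x)\le\big(\eta(g(y))-\eta(g(x))\big)g'(x)\le(1+C\varepsilon^2)(y-x).$$
It remains to prove the concavity statement.

*Step two.* Fix $x>u$. Let $\tilde{\mathbf P},\tilde{\mathbf E}$ refer to conditioning on $Z\notin\mathcal K_x$. Let $p$ be the point of $\mathcal K_x$ nearest to $Z$, and let $\mathbf n$ be the unit vector in the direction $Z-p$. Let $k$ be the codimension of the face containing $p$ in its relative interior, and put
$$\alpha=\langle p,\mathbf n\rangle=\max_{w\in\mathcal K_x}\langle w,\mathbf n\rangle\ge x .$$
The variable $\alpha$ is bounded, because there are finitely many faces.

The points that project onto a given open face form the orthogonal sum of that face and its $k$-dimensional normal cone. Use polar coordinates in the cone, together with $|p+r\mathbf n|^2=|p|^2+2\alpha r+r^2$. Given $(k,\alpha)$, the distance $|Z-p|$ then has density
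$$\frac{r^{k-1}e^{-\alpha r-r^2/2}}{I_k(\alpha)},\qquad r>0,$$
where $I_k(\alpha)$ is the normalizing integral. Note that $I_1=1/\eta$ and $I_k(\alpha)\le(k-1)!\,\alpha^{-k}$.

Let $S_{k,\alpha}$ be the tail function of this density, and put $S(\rho)=\tilde{\mathbf E}S_{k,\alpha}(\rho)=\tilde{\mathbf P}(|Z-p|>\rho)$. Only facets contribute to $S'(0)$, and they give $S'(0)=-q(x)$. Since $\mathcal K_{x+\rho}$ contains the $\rho$-neighbourhood of $\mathcal K_x$,
$$Q(x+\rho)\le Q(x)S(\rho),\qquad\rho\ge0.\tag{3}$$

We have $S_{k,\alpha}'(0)=-\eta(\alpha)1_{\{k=1\}}$. The second derivative $S''_{k,\alpha}(0)$ equals $\alpha\eta(\alpha)$ for $k=1$, equals $-1/I_2(\alpha)\le-x^2$ for $k=2$, and vanishes for $k\ge3$. Using $-q^2\le x^2-2xq$, we obtain
$$\begin{aligned}(\log S)''(0)&\le\tilde{\mathbf E}\big[S''_{k,\alpha}(0)+2xS'_{k,\alpha}(0)+x^2\big]\\&\le\tilde{\mathbf E}\big[\big((\eta(\alpha)-x)^2-\eta'(\alpha)\big)1_{\{k=1\}}\big]+x^2\,\tilde{\mathbf P}(k\ge3).\end{aligned}\tag{4}$$

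*Step three.* Let $\mathcal K^0=\{w:\langle w,v_j\rangle\le x/2\text{ for all }j\}$. Then $2\mathcal K^0\subset\mathcal K_x$, so $\langle w,\mathbf n\rangle\le\alpha/2$ on $\mathcal K^0$. Since $\langle Z,\mathbf n\rangle>\alpha$, we get $\operatorname{dist}(Z,\mathcal K^0)>\alpha/2$. Isoperimetry and $Q(x)\ge\bar\Phi(x)$ give
$$\tilde{\mathbf P}(\alpha\ge x+y)\le\frac{\bar\Phi(x+y/2-\varepsilon)}{\bar\Phi(x)}\le e^{-xy/4},\qquad y\ge4\varepsilon .$$
Hence $\tilde{\mathbf E}(\eta(\alpha)-x)^2\le C\varepsilon^2$, and $\tilde{\mathbf P}(\alpha>x+4\varepsilon)\le e^{-\sqrt x}\le C(\varepsilon/x)^2$.

Now take $\rho=1/\varepsilon\le\sqrt x$. Isoperimetry applied to $\mathcal K_x$ gives
$$S(\rho)\le e^{-g(x)\rho-\rho^2/2}\le e^{1-x\rho-\rho^2/2}.$$
The tail $S_{k,\alpha}$ increases with $k$, by monotone likelihood ratio. So for $j\in\{2,3\}$, $k\ge j$ and $\alpha\le x+4\varepsilon$,
$$S_{k,\alpha}(\rho)\ge\rho^{j-1}e^{-\alpha\rho-\rho^2/2}\frac{I_1(\alpha+\rho)}{I_j(\alpha)}\ge c\,(x\rho)^{j-1}e^{-x\rho-\rho^2/2}.$$
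Comparing the two bounds gives $\tilde{\mathbf P}(k\ge j)\le C(\varepsilon/x)^{j-1}$. By (4), $(\log S)''(0)\le-1+C\varepsilon^2$.

*Step four.* Put $\psi(x)=\log Q(x)+(1-2C\varepsilon^2)x^2/2$. By (3), at every $x>u$ we have $\psi(x+\rho)<\psi(x)+\rho\psi'(x)$ for small $\rho>0$. Thus $\psi$ minus a linear function never has an interior local minimum. Therefore $\psi$ is concave. ∎

For the rest of this section, **C**, **W** and **L** are assumed. We put $\ell=\sqrt{\log T}$, take $T$ large and usually omit the index $T$. For a compact $A\subset[0,T]^d$ let
$$M_A=\max_AX,\qquad m_A=\max_A\mu,\qquad Q_A(x)=\mathbf P(M_A>x).$$
All estimates are uniform over the sets involved. In the two-sided case $A$ stands for $A\times\{\pm1\}$, and nothing else changes.

**Lemma 2.** *There is $\varepsilon=\varepsilon_T\to0$, with $\varepsilon\ge\ell^{-1/3}$, such that every $A$ of diameter at most $\ell^7$ satisfies*
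$$\mathbf P(\max_A|\xi|>x)\le\bar\Phi(x-\varepsilon)\quad(x\ge c_0\ell/4),\qquad\mathbf E\max_A|\xi|\le C\sqrt{\log\ell}.$$
*Moreover, $b-m\le C\ell$, and for any event $\Omega$ of probability $O(\ell^{-5})$,*
$$\mathbf E\big[(\ell+m-H)^41_\Omega\big]=O(1/\ell).\tag{5}$$

**Proof.** Cover $A$ by balls of radius $\delta$. Borell's inequality gives, for $x\ge\omega(\delta)$,
$$\mathbf P(\max_A|\xi|>x)\le2(C\ell^7/\delta)^de^{-(x-\omega(\delta))^2/2}.$$
For fixed $\delta$, large $T$ and $x\ge c_0\ell/4$, this is at most $\bar\Phi(x-\omega(\delta)-\delta)$. Letting $\delta\to0$ slowly gives the first bound, and integration with fixed $\delta$ gives the second.

The same covering of $[0,T]^d$ shows that $\bar\xi=\max|\xi|$ satisfies $\mathbf E[\bar\xi^4;\bar\xi>C\ell]\le1/T$ for large $C$. It remains to note that $M\le m+\bar\xi$ and $0\le m-H\le2\bar\xi$. ∎

Call a family of compact sets *admissible* if their diameters are at most $\ell^7$ and their mutual distances are at least $\ell$. Call a member *low* if $b-m_A>C_1\ell$. We fix $C_1$ so large that the sum of $Q_A(b-3)$ over the low members is at most $1/T$.

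For the other members, Lemmas 1 and 2 give, for $|s|\le2$,
$$Q_A(b+s)=Q_A(b)\,e^{-q_As-(1+o(1))s^2/2},\qquad-Q_A'(b+s)=(1+o(1))\,q_AQ_A(b+s),\tag{6}$$
where $q_A=b-m_A+o(1)\asymp\ell$. For all members, $Q_A(b-3)\le T^{-c}$.

**Lemma 3.** *Every admissible family satisfies $\sum_AQ_A(b)\le2$. Moreover, $(M_A)$ can be coupled with independent variables $M_A^*\overset d=M_A$ so that, with probability at least $1-T^{-c}$,*
$$|M_A\vee(b-2)-M^*_A\vee(b-2)|\le\ell^{-6}\qquad\text{for all }A.$$

**Proof.** We first construct the coupling under the assumption $\sum Q_A(b)\le3$. Put $u_A=b-3-m_A$ and $e_A=e^{-u_A^2/2}\le T^{-c}$. Since $Q_A(b)\ge\bar\Phi(u_A+3)$, we have $e_A\le Q_A(b)^{1-o(1)}$. There are at most $CT^d$ sets, so Hölder's inequality gives $\sum e_A^{1-o(1)}\le T^{o(1)}$.

For $\vartheta\in[0,1]$, let $\xi^\vartheta$ be the Gaussian field obtained by multiplying the covariances between different sets by $\vartheta$. Let $M_A^\vartheta$ be the corresponding maxima. If $M_A^\vartheta$ and $M_B^\vartheta$ both exceed $b-3$, then
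$$\max_{s\in A,\,t\in B}\big(u_A\xi^\vartheta(s)+u_B\xi^\vartheta(t)\big)\ge u_A^2+u_B^2 .$$
The field on the left has variance at most $(1+C\ell^{-\gamma})(u_A^2+u_B^2)$. Its expected maximum is $o(u_A^2+u_B^2)$ by Lemma 2. By Borell's inequality, the event has probability at most $(e_Ae_B)^{1-o(1)}$.

Let $U_A$ be independent variables with a fixed smooth density rescaled to $[-\ell^{-6}/2,\ell^{-6}/2]$. For a Borel function $\psi$ with values in $[0,1]$, put
$$\psi^*(y)=\mathbf E\,\psi\big(((y_A+U_A)\vee(b-2))_A\big).$$
For $A\ne B$, the derivative $\partial_A\partial_B\psi^*$ is $O(\ell^{12})$, and it vanishes unless $y_A,y_B>b-5/2$.

Replace each set by a finite subset, and each maximum by the smooth maximum $\lambda^{-1}\log\sum e^{\lambda X_i}$, whose gradient is a probability vector. Apply the interpolation formula
$$\frac d{d\vartheta}\mathbf E\,\phi(\xi^\vartheta)=\frac12\sum_{i,j}\frac{d\operatorname{Cov}(\xi_i^\vartheta,\xi_j^\vartheta)}{d\vartheta}\,\mathbf E\,\partial_i\partial_j\phi(\xi^\vartheta).$$
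Only pairs from different sets contribute. Letting $\lambda\to\infty$ and then refining the subsets, we get
$$|\mathbf E\psi^*((M_A))-\mathbf E\psi^*((M_A^*))|\le C\ell^{12}\sum_{A\ne B}\operatorname{dist}(A,B)^{-\gamma}(e_Ae_B)^{1-o(1)}.$$
Pairs at distance at least $T^\varkappa$ contribute $T^{-\varkappa\gamma+o(1)}$. The other pairs contribute $T^{d\varkappa-c+o(1)}$. For small $\varkappa$, the two perturbed and truncated vectors are therefore within $T^{-c'}$ in total variation. A maximal coupling gives the assertion.

Finally, suppose that $\sum Q_A(b)>2$. Choose a subfamily whose sum lies in $(2,3]$. The coupling and (6) give
$$e^{-1}=\mathbf P(M\le b)\le\prod\big(1-Q_A(b+\ell^{-6})\big)+o(1)\le e^{-2}+o(1),$$
which is impossible. ∎

**Lemma 4.** *There exist a number $a\asymp\ell$, finitely many weights $\nu_B>0$ with sum one, and numbers $w_B\in[-C,1-c]$ with $\sum\nu_Bw_B=0$, having the following properties. Put*
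$$L(z)=\log\sum\nu_Be^{w_Bz},\qquad v=a^2\sum\nu_Bw_B^2.$$

*(i) Uniformly in $|z|\le a$,*
$$\mathbf P(M\le b+z/a)=\Lambda\Big(z+(1+o(1))\frac{z^2}{2a^2}-L(z)\Big)+O(\ell^{-5}).\tag{7}$$
*Also $\mathbf P(|M-b|\ge\varepsilon)=O(\ell^{-5})$ and $\sup_x\mathbf P(|M-x|\le\ell^{-6})=O(\ell^{-5})$.*

*(ii) There is a random index $B^*$ such that $w^*=w_{B^*}$ satisfies $\|H-(b-a)-aw^*\|_4\to0$. Its probabilities $p_B$ satisfy $p_B\asymp\nu_B$. If $v$ is bounded, then $p_B/\nu_B=\Gamma(2-w_B)+o(1)$ uniformly in $B$.*

**Proof.** Partition $[0,T]^d$ into $\lfloor T/\ell\rfloor^d$ equal cells, indexed by integer vectors. For each residue $j$ modulo $\lceil\ell^5\rceil$, consider the union of the cells having an index coordinate congruent to $j$. A point belongs to at most $d$ of these unions. So one of them contains $\tau$ with probability at most $d\ell^{-5}$; delete it. The closures of the remaining boxes form an admissible family. Discard its low members, and let $B$ run over the rest.

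(i) Put $\Sigma(x)=\sum Q_B(x)$ and $F^*(x)=\prod(1-Q_B(x))$. On $[b-2,b+2]$ we have $F^*=e^{-\Sigma}+O(T^{-c})$. By (6), $|\Sigma'|\le C\ell\Sigma$ there, so $e^{-\Sigma}$ is $C\ell$-Lipschitz. Lemma 3 now gives
$$\mathbf P(M\le x)=e^{-\Sigma(x)}+O(\ell^{-5}),\qquad|x-b|\le1 .$$
In particular, $\Sigma(b)=1+O(\ell^{-5})$. Define
$$\nu_B=Q_B(b)/\Sigma(b),\qquad a=\sum\nu_Bq_B,\qquad w_B=1-q_B/a .$$
Then (7) follows from (6). Also $\Sigma(b-\varepsilon)\ge ce^{c\ell\varepsilon}$ and $\Sigma(b+\varepsilon)\le2e^{-c\ell\varepsilon}$, where $\ell\varepsilon\ge\ell^{2/3}$. These bounds and the Lipschitz property give the remaining assertions of (i).

(ii) Let $p'_B$ be the probability that $M_B^*$ is the largest of the independent variables and lies in $[b-1,b+1]$. Then $\sum p_B'=1-O(\ell^{-5})$. Let $B^*$ be the index of the largest variable when that variable lies in this interval. Otherwise draw $B^*$ with probabilities proportional to $p_B'$. By (6),
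$$\begin{aligned}p_B&=(1+o(1))\int_{b-1}^{b+1}F^*(x)\,(-Q_B'(x))\,dx\\&=(1+o(1))\,\nu_B\int_{-a}^aF^*(b+z/a)\,(1-w_B)\,e^{-(1-w_B)z-(1+o(1))z^2/(2a^2)}\,dz .\end{aligned}$$
Since $L\ge0$, we have $F^*(b+z/a)\le\exp(-e^{-z}/2)$. Also $F^*(b+z/a)\ge c$ for $z\in[0,1]$. Hence $p_B\asymp\nu_B$. If $v$ is bounded, then $L(z)\to0$ for each $z$. Dominated convergence and the identity $\int\Lambda(z)se^{-sz}dz=\Gamma(1+s)$ then give the formula for $p_B/\nu_B$.

The probability that the largest variable lies in $[b-1,b+1]$ and the second largest is within $2\ell^{-6}$ of it is at most
$$C\int_{b-1}^{b+1}(-\Sigma'(x))\big(\Sigma(x-2\ell^{-6})-\Sigma(x)\big)e^{-\Sigma(x)}dx\le C\ell^{-5}\int_0^\infty se^{-s}ds .$$
So $\tau\in B^*$ and $M>b-\varepsilon$, except with probability $O(\ell^{-5})$.

By Lemma 2, the probability that some $B$ contains a point where $\mu\le m_B-3\varepsilon$ and $X>b-\varepsilon$ is at most
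$$\sum_B\bar\Phi(b-m_B+\varepsilon)\le e^{-c\ell\varepsilon}\,\Sigma(b).$$
Therefore, outside an event of probability $O(\ell^{-5})$,
$$H=m_{B^*}+o(1)=b-a+aw^*+o(1).$$
The exceptional event is controlled by (5). ∎

**Lemma 5.** *Put $u=b-m$ and $R=m-H$. For $t\ge0$ and $0\le s\le s'\le\infty$,*
$$N(t)\bar\Phi(u+t)\le C\ell^d,\qquad\mathbf P(s\le R\le s',\,M>b-\varepsilon)\le N(s')\,\bar\Phi(u+s-2\varepsilon).$$

**Proof.** There are at least $cN(t)\ell^{-d}$ points at mutual distances at least $\ell$ at which $\mu\ge m-t$. Lemma 3, applied to these singletons, gives the first bound. On the event in the second bound, $\tau$ lies in one of $N(s')$ cubes and $\xi(\tau)>u+s-\varepsilon$. Now apply Lemma 2. ∎

## 3 Proofs of Main Results

**Proof of Theorem 1.** Put $F(z)=\mathbf P(M\le b+z/a)$. A variance is an infimum of mean squared deviations, so $p_B\asymp\nu_B$ implies $a^2\operatorname{Var}w^*\asymp v$. By Lemma 4(ii),
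$$1+V\asymp1+v\le C\ell^2 .$$

(a) For $|z|\le a$, write the main term of (7) as $e^{-t'}$ and put $t=e^{-z}$. Then $t'\ge t/2$ and
$$|t'/t-1|\le\frac{z^2}{a^2}+e^{L(z)}-1\le\frac{z^2}{a^2}\Big(1+v\max_B(1\vee e^{w_Bz})\Big).$$
Since $-C\le w_B\le1-c$, it follows that
$$|F(z)-\Lambda(z)|\le C(1+v)\ell^{-2}e^{-c|z|}+C\ell^{-5}.\tag{8}$$
For $|z|>a$, (8) follows from Lemma 4(i). This proves the upper bound.

For the lower bound fix $z_1<z_2<z_3$ in $J$. Any normalization leads to the values $F(x_i)$, where $x_i=\alpha z_i+\alpha'$ and $\alpha>0$. Put
$$\epsilon=\max_i|F(x_i)-\Lambda(z_i)|.$$
Since $v\le C\ell^2$, we may assume that $\epsilon$ is smaller than a suitable constant. Then (8) shows that the $x_i$ are bounded, and (7) gives
$$x_i-L(x_i)=z_i+O(\epsilon+\ell^{-2}).\tag{9}$$
As $L'$ is bounded, the $x_i$ are separated from one another.

Take the second divided difference of (9) at $x_1,x_2,x_3$. It annihilates both $x_i$ and $z_i$, because $z_i$ is affine in $x_i$. Hence $L''(x)=O(\epsilon+\ell^{-2})$ at some bounded point $x$. But $L''(x)$ is the variance of $w_B$ under weights comparable to $\nu_B$, so $L''(x)\ge cv/a^2$. Thus $v\le C(1+\ell^2\epsilon)$, as required.

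(b) Now $v$ is bounded, and $p_B/\nu_B-1=O(|w_B|)+o(1)$. Therefore
$$a\,\mathbf Ew^*=a\sum\nu_B(p_B/\nu_B-1)w_B=O(v/a)+o(1)\to0 .$$
It follows that $a=b-\mathbf EH+o(1)$ and
$$\|Y-aw^*\|_4\to0,\qquad Y/a\le(m-\mathbf EH)/a\le1-c.\tag{10}$$
Put
$$\Xi(w,z)=\frac{e^{wz}-1-wz}{w^2\,\Gamma(2-w)},\qquad\Xi(0,z)=\frac{z^2}2.$$
For bounded $z$, this function is bounded and Lipschitz on $w\le1-c$. By Lemma 4(ii) and (10), locally uniformly in $z$,
$$\begin{aligned}a^2L(z)&=a^2\sum\nu_B(e^{w_Bz}-1-w_Bz)+o(1)\\&=\mathbf E\big[(aw^*)^2\Xi(w^*,z)\big]+o(1)=\mathbf E\big[Y^2\Xi(Y/a,z)\big]+o(1).\end{aligned}$$
With (7), this proves (1) on compact sets.

Next, $\Lambda'(z)\Xi(w,z)\to0$ as $|z|\to\infty$, uniformly in $w\le1-c$. For $z\to+\infty$, and for bounded $w$, this follows from $\Xi\le Cz^2(1\vee e^{wz})$. For $z<0$ and $w<0$, the product is at most $w^{-2}$, because $\Lambda'(z)e^{wz}/\Gamma(2-w)$ is the value at $e^{-z}$ of a gamma density of shape at least one. Together with (8), this makes (1) uniform on $\mathbb R$. The functions $\Lambda'\Psi_T$ are also uniformly bounded and equicontinuous.

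By (a), a nearly optimal normalization has $\epsilon=O(\ell^{-2})$. Then (9) forces $\alpha=1+\alpha_1/a^2$ and $\alpha'=\alpha_0/a^2$ with bounded $\alpha_0,\alpha_1$. For such parameters, uniformly in $z$,
$$F(\alpha z+\alpha')-\Lambda(z)=a^{-2}\Lambda'(z)\big(\Psi_T(z)+\alpha_1z+\alpha_0\big)+o(\ell^{-2}).$$
The infimum defining $\|\Psi_T\|_J$ can likewise be restricted to bounded parameters. This gives the formula for $\Delta$.

(c) By (a), either side of the equivalence implies that $V$ is bounded. Consider the measures
$$\pi_T(dw)=\mathbf E[Y^2;\,Y/a\in dw].$$
They have mass $V$ and second moment $\mathbf EY^4/a^2$. By (10), their mass and second moment outside a fixed compact interval tend to zero. Hence $\pi_T\to\delta_0$ if and only if $V\to1$ and $\mathbf EY^4=o(\ell^2)$.

Along any subsequence with $\pi_T\to\pi$, we have $\Lambda'\Psi_T\to\Lambda'\Psi$ uniformly, where
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(z)=1-\int\frac{e^{wz}}{\Gamma(2-w)}\,\pi(dw).$$
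If $\pi=\delta_0$, then $\Psi=0$. Conversely, if $\|\Psi\|_J=0$, then $\Psi$ agrees with an affine function at five points, so $\Psi''$ has three zeros. But $\Psi''$ is strictly concave unless $\pi$ is concentrated at zero. Thus $\pi=\delta_0$, and (c) follows from (b). ∎

**Proof of Theorem 2.** By **N** and **W**, there are at least $T^c$ points at which $\mu\ge m-1$ and whose mutual correlations are at most $1/2$ in absolute value. Sudakov's inequality gives $\mathbf EM\ge m+c\ell$. Gaussian concentration gives $|b-\mathbf EM|\le C$. Thus **L** holds.

Put $u_*=\sqrt{2d_0\log T}$. The first bound of Lemma 5 gives $u\ge(1-o(1))u_*$. Fix $\varkappa>0$, and then a sufficiently small $\delta>0$. For all $s\ge\kappa+\varkappa$, Lemma 5 and **N** yield
$$\mathbf P(s\le R\le s+1,\,M>b-\varepsilon)\le C\ell^d\exp\big\{(\kappa+\delta(s+2))u_*-(s-2\delta)u\big\}\le e^{-cs\ell}.$$
Summing over $s=\kappa+\varkappa+j$, $j\ge0$, gives $\mathbf P(R>\kappa+\varkappa)=O(\ell^{-5})$. By (5), $R$ is within $o(1)$ in $L^4$ of a variable with values in $[0,\kappa+\varkappa]$. Hence $\limsup V\le\kappa^2/4$ and $\mathbf EY^4=O(1)$.

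Lemma 5 also gives $1/2\le N(\kappa+1)\bar\Phi(u-2\varepsilon)$. So $u\sim u_*$, and $a=u+\mathbf ER+o(1)\sim u_*$.

Since $\mathbf EY^4$ is bounded, $\Lambda'\Psi_T=\Lambda'(z)(1-V)z^2/2+o(1)$ uniformly. Theorem 1(b) completes the proof. ∎

**Proof of the Corollary.** (i) For every $\delta>0$,
$$c_\delta T^d(1\vee\lambda_T)^{-d/\beta}\le N_T(\delta),\qquad N_T(y)\le\lceil T\rceil^d .$$
So for any finite $\theta$, condition **N** holds with $d_0=d$ and
$$\kappa=\frac{d\theta}{\beta\sqrt{2d}}=\frac{2\theta}{\theta_*}.$$
Apply Theorem 2.

(ii) Let $\Upsilon(y)$ be the volume of $\{G_0-G\le y\}$. Karamata's Tauberian theorem gives $\Upsilon(y)\asymp(1\wedge y)^{|r|}$. The oscillation of $\lambda_TG(t/T)$ on unit cubes tends to zero. Hence
$$N_T(\delta)\ge T^d\,\Upsilon\Big(\frac\delta{2\lambda_T}\Big),\qquad N_T(y)\le CT^d\,\Upsilon\Big(\frac{y+1}{\lambda_T}\Big).$$
Thus $N_T(y)/N_T(\delta)\le C_\delta(1+y)^{|r|}$, and **N** holds with $d_0=d$ and $\kappa=0$. ∎

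**Proof of Theorem 3.** Let $x^0$ be the centre of $I^d$, and put $r_k=e^{-k!}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define
$$G(x)=-\sum_{k\ge2}r_k^\beta\,\chi(|x-x^0|/r_k).$$
Then $G_0=0$ and $-G(x)\le C|x-x^0|^\beta$. The summands have equal Hölder seminorms of order $\beta$, and they vary only on the lacunary annuli $r_k/2\le|x-x^0|\le r_k$. Hence $G\in\mathcal J(\beta)$.

As above, **N** holds with $d_0=d$ and $\kappa=2\theta/\theta_*$. By Theorem 2, it suffices to show that every point of $[0,\kappa^2/4]$ is a limit point of $V_T$.

Let $k\to\infty$, and let $T$ range over the interval on which
$$y:=e^{\theta\ell}r_k^\beta\in[\kappa/2,2\kappa].$$
Then $r_k^d=e^{-(\kappa+o(1))u_*}$ and $r_{k-1}=e^{-o(u_*)}$. The quantity $-\mu_T(Tx)$ is:

- $o(1)$ for $|x-x^0|\le r_k/2$;
- at least $y$ for $|x-x^0|\ge r_k$;
- $y+o(1)$ for $r_k\le|x-x^0|\le r_{k-1}/2$.

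So for small fixed $\delta$, both $N(\delta)$ and $N(y-\delta)$ have the form $T^de^{-(\kappa+o(1))u_*}$. Both $N(y+\delta)$ and $N(\infty)$ have the form $T^de^{o(u_*)}$.

For bounded $s,t$, Lemma 5 and $u\sim u_*$ give
$$\mathbf P(s\le R\le s')\le\frac{N(s')}{N(t)}\,e^{(t-s+o(1))u_*}+o(1).$$
We apply this with four choices of $(s,s',t)$.

- The choices $(2\delta,y-\delta,\delta)$ and $(y+2\delta,\infty,y+\delta)$ show that the distance from $R$ to $\{0,y\}$ tends to zero in probability.
- The choice $(y-\delta,\infty,\delta)$ shows that $R\to0$ in probability if $y\ge\kappa+3\delta$.
- The choice $(0,y-\delta,y+\delta)$ shows that $R-y\to0$ in probability if $y\le\kappa-2\delta$.

The fourth moment of $R$ is bounded, so the first two moments converge as well.

By stationarity and **W**, the correlation of $\xi$ at distinct points is less than one. A continuous Gaussian field on a compact set whose increments all have positive variance almost surely has a unique point of maximum (Kim and Pollard, 1990, Lemma 2.6). Hence $H_{T'}\to H_T$ almost surely as $T'\to T$. So $\mathbf ER$ and $V_T$ are continuous in $T$.

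The ratio $\mathbf ER/y$ tends to $1$ at $y=\kappa/2$ and to $0$ at $y=2\kappa$. Choose $T_k$ at which it equals $1/2$. Then necessarily $y\to\kappa$, and $R$ converges in law to the uniform distribution on $\{0,\kappa\}$. Thus $V_{T_k}\to\kappa^2/4$. At $y=2\kappa$ we have $V_T\to0$. Continuity supplies all intermediate values. ∎

**Proof of Theorem 4.** Write $h=h_n$. Condition **K** gives $\|K(\cdot+t)-K\|_2\le C|t|^c$. By Dudley's inequality, $\xi_T$ has a continuous version and satisfies **C**. Its range of dependence is finite, so **W** holds.

(a) We use the following special case of Chernozhukov, Chetverikov and Kato (2016, Theorem 2.1). Let $\mathcal F$ be a class of functions bounded by $\mathsf b$, where $1\le\mathsf b\le n^C$, with $\mathbf E\phi(y_1)^2\le C$. Suppose that its $L^2$ covering numbers at radius $\epsilon\mathsf b$ are at most $(n^C/\epsilon)^C$, uniformly over finitely supported probability measures. Let $B$ be a functional on $\mathcal F$ with $|B|\le n^C$. Suppose that a countable subclass approximates every pair $(\phi,B(\phi))$ pointwise.

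Let $\mathbb G_n$ be the empirical process and $\mathbb G$ the centered Gaussian process with the same covariance. Then, for $s\ge4$ and $\rho\in(0,1)$, the variables $\sup(B+\mathbb G_n)$ and $\sup(B+\mathbb G)$ can be coupled to within
$$C_s\Big\{\frac1n+\frac{\mathsf b\log n}{\rho^{1/s}n^{1/2-1/s}}+\frac{(\mathsf b\log^2n)^{1/3}}{\rho^{1/3}n^{1/6}}\Big\},$$
except with probability $C_s(\rho+1/n)$.

Apply this to
$$\phi_x(y)=\frac{K((x-y)/h)}{\sigma\sqrt{h^df(x)}},\qquad B(\phi_x)=\mathbf E\zeta_n(x),\qquad x\in I^d,$$
adding $-\phi_x$ in the two-sided case. For Hölder kernels the covering bound holds even in the supremum norm. For products of functions of bounded variation it follows from Nolan and Pollard (1987, Lemma 22). Rational points approaching $x$ from above give the countable approximation. By **R** we may take $\mathsf b=Ch^{-d/2}\le Cn^{1/2-c}$. With $s$ large and $\rho$ a small negative power of $n$, both errors are $O(n^{-c})$.

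Represent the Gaussian process as
$$\mathbb G\phi_x=\int\phi_x\sqrt f\,dW-\mathbf E\phi_x(y_1)\int\sqrt f\,dW.$$
The field $\sqrt{f(x)}\int\phi_x\,dW$ has the law of $\xi_T(Tx)$. The difference of the two fields has standard deviation $O(h^c)$. Its increments have standard deviation $O((|x-x'|/h)^c)$ for $|x-x'|\le h$. By the inequalities of Dudley and Markov, its supremum is $O(n^{-c})$ except with probability $O(n^{-c})$. The last assertion of Lemma 4(i) now proves (a).

(b) Taylor's formula gives, uniformly on $I^d$,
$$\mathbf E\zeta_n(x)=\lambda_n\big(G(x)+O(h^\alpha)\big),\qquad\lambda_n=\sigma^{-1}(nh^{2p+d})^{1/2},$$
where
$$G(x)=\frac{(-1)^p}{\sqrt{f(x)}}\sum_{|\nu|=p}\frac{D^\nu f(x)}{\nu!}\int y^\nu K(y)\,dy .$$
Both $G$ and $|G|$ are $\alpha$-Hölder. Moreover, $\lambda_nh^\alpha\to0$ and $\log^+\lambda_n=o(\sqrt{\log T})$. So part (i) of the Corollary applies with $\beta=\alpha$ and $\theta=0$, and **L** holds by Theorem 2. Part (a) transfers (2) to the estimate. ∎
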